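# The contraction-proximal point algorithm in the plane with cube-summable errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian and Wang proved that the contraction-proximal point algorithm converges strongly in every Hilbert space when its relative errors $\eta_n$ are square-summable. We keep their assumptions on the parameters ($c_n\ge c>0$, $\lambda_n\to0$, $\sum\lambda_n=\infty$) and find, in each dimension, the exponents $p$ for which $\sum\eta_n^p<\infty$ guarantees convergence for every maximal monotone operator with a zero. In the plane they are exactly $p\le3$. There the condition $\limsup n\eta_n^3<9/4$ also suffices, and the constant $9/4$ is best possible. In dimension three or more they are exactly $p\le2$, even for operators with a unique zero.

**MSC:** 47H05; 47J25; 65J15

**Keywords:** maximal monotone operator; proximal point algorithm; relative error; critical exponent

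## 1 Introduction

Let $A$ be a maximal monotone operator on a real Hilbert space $\mathcal H$ with norm $|\cdot|$, and suppose that the solution set $S$ of the inclusion
$$0\in Ax$$
is nonempty. The proximal point algorithm (PPA) seeks a point of $S$ by passing from $x_n$ to $y_n=J_{c_n}(x_n+e_n)$, where $J_c=(I+cA)^{-1}$ and $e_n$ is an error. Following Rockafellar [1], one may measure the error against the step:
$$|e_n|\le\eta_n|y_n-x_n|.\tag{1}$$
Rockafellar required
$$\sum_n\eta_n<\infty,\tag{I}$$
and Han and He [2] showed that it is enough to have
$$\sum_n\eta_n^2<\infty.\tag{II}$$
A constant tolerance can cause divergence, as Solodov and Svaiter [3] observed. Their remedy was an additional projection step.

The PPA may converge only weakly [4]. Kamimura and Takahashi [5] and Xu [6] therefore introduced the contraction-proximal point algorithm (CPPA)
$$y_n=J_{c_n}(x_n+e_n),\qquad x_{n+1}=\lambda_nu+(1-\lambda_n)y_n,\tag{2}$$
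where $u\in\mathcal H$ and $\lambda_n\in(0,1)$. Ceng, Wu and Yao [7] analysed it under (II) when $c_n\to\infty$. Tian and Wang [8] then proved strong convergence to the projection $P_S(u)$ assuming only

(i) $c_n\ge c>0$;

(ii) $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$;

(iii) inequality (1), with either (II) or $\eta_n^2/\lambda_n\to0$.

Error criteria for related schemes are studied in [9, 10]. The recent paper [11] permits bounded nonsummable errors in a regularized method and obtains approximate solutions.

The square in (II) comes from a one-step estimate that does not involve the dimension. We ask whether it is the right exponent in a given space, and we know of no published work on this question. One might expect the plane to be as bad as any space, since planar rotations already give the worst-case rate of the exact PPA [12]. However, we prove that in the plane (II) can be replaced by
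$$\lim_{n\to\infty}\eta_n\exp\Big(\kappa\sum_{k=0}^n\eta_k^3\Big)=0\quad\text{for some }\kappa>\frac4{27}.\tag{III}$$
This holds if $\sum\eta_n^3<\infty$, and also if $\limsup n\eta_n^3<9/4$. Both constants are sharp. For example, when $\lambda_n=1/(n+2)$, a decreasing tolerance satisfying (iii) must be $o(n^{-1/2})$, whereas (III) admits $1.3\,n^{-1/3}$. The complete answer is as follows.

| $\dim\mathcal H$ | $1$ | $2$ | $\ge3$ |
|---|---|---|---|
| Under (i), (ii) and (1), $\sum\eta_n^p<\infty$ suffices exactly for | all $p$ | $p\le3$ | $p\le2$ |

The idea of the planar proof is this. Small relative errors can carry the iterates to infinity only along a spiral whose angular velocity tends to zero. In the plane, monotonicity allows the angular velocity to decrease with the radius only if the operator also pulls inwards, and the errors must overcome this pull.

Section 2 collects the lemmas. Section 3 proves convergence under (III). Section 4 contains the divergent examples, which use slow rotations in the spirit of [3, 12] and the homogenization of Andersen and Ye [13].

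## 2 Some lemmas

We use the following standard facts [14]. The graph of $A$ is closed, $S$ is closed and convex, and $J_c$ is nonexpansive. Every monotone operator has a maximal monotone extension. A continuous monotone map defined on all of $\mathcal H$ is maximal monotone, and so is its sum with any maximal monotone operator. We also need the error-free case of [8, Theorem 1].

**Lemma 1** *If* (i) *and* (ii) *hold and $e_n=0$ for all $n$, then the sequence* (2) *converges strongly to $P_S(u)$.*

For sequences satisfying (1) and (2), put $d_n=x_n-y_n$ and $b_n=d_n+e_n$. Then
$$b_n\in c_nAy_n,\qquad(1-\eta_n)|d_n|\le|b_n|\le(1+\eta_n)|d_n|.\tag{3}$$
The next lemma is the usual estimate behind (II) (cf. [2, 8]), with the term $\langle b_n,y_n\rangle$ retained.

**Lemma 2** *If $0\in S$, then $\langle b_n,y_n\rangle\ge0$ and*
$$|y_n|^2\le|x_n|^2-|d_n|^2-2\langle b_n,y_n\rangle+2|e_n||y_n|,\tag{4}$$
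$$|x_{n+1}|^2\le|y_n|^2-\lambda_n(|y_n|^2-|u|^2).\tag{5}$$
*In particular, $(1-\eta_n^2)|y_n|^2\le|x_n|^2$ and $|x_{n+1}|\le\max\{|u|,|y_n|\}$.*

*Proof* The first assertion is monotonicity. Expanding $|y_n+d_n|^2$ gives (4), and convexity of $|\cdot|^2$ gives (5). Finally, $2|e_n||y_n|\le|d_n|^2+\eta_n^2|y_n|^2$. □

From now on we identify $\mathbb R^2$ with $\mathbb C$. We first show that the length of a planar orbit is controlled by its motion in any one direction.

**Lemma 3** *Let $\mathcal H=\mathbb R^2$ and $|v|=1$. For all indices $p<q$,*
$$\sum_{n=p}^{q-1}|b_n|\le2|x_p-x_q|+\sum_{n=p}^{q-1}\big(6|\langle b_n,v\rangle|+2|e_n|+2\lambda_n|u-y_n|\big).$$

*Proof* Use the coordinates $X(x)=\langle x,v\rangle$ and $Y(x)=\langle x,iv\rangle$. Let $U_\pm$ be the set of points $y$ for which some nonzero $a\in Ay$ satisfies $\pm Y(a)\ge2|X(a)|$.

Take $y\in U_+$ and $y'\in U_-$, with corresponding vectors $a,a'$. Then $Y(a-a')>0$ and $|X(a-a')|\le\frac12Y(a-a')$, so monotonicity gives
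$$Y(y)-Y(y')\ge-\tfrac12|X(y)-X(y')|.$$
If both sets are nonempty, McShane's formula [15]
$$f(s)=\inf_{y\in U_+}\big\{Y(y)+\tfrac12|s-X(y)|\big\}$$
therefore defines a finite $\frac12$-Lipschitz function with $Y\ge f\circ X$ on $U_+$ and $Y\le f\circ X$ on $U_-$. In this case put $W=|Y-f\circ X|$. If $U_-$ is empty, put $W=Y$. If only $U_+$ is empty, put $W=-Y$. In all cases $W$ is $2$-Lipschitz.

Let $a\in Ay$, $t>0$ and $b=ta$. If $|Y(b)|\ge2|X(b)|$, the construction gives
$$W(y+b)-W(y)\ge|Y(b)|-\tfrac12|X(b)|.$$
Otherwise this difference is at least $-|Y(b)|-\frac12|X(b)|\ge|Y(b)|-5|X(b)|$. Thus in both cases
$$W(y+b)-W(y)\ge|b|-6|X(b)|.\tag{6}$$
Since $y_n+b_n=x_n+e_n$, inequality (6) yields
$$|b_n|-6|X(b_n)|\le W(x_n)-W(x_{n+1})+2|e_n|+2|x_{n+1}-y_n|.$$
Summation completes the proof. □

The last two lemmas express monotonicity in polar coordinates.

**Lemma 4** *Let $\mathcal H=\mathbb R^2$, $(\delta+i\omega)y\in Ay$ and $(\delta'+i\omega')y'\in Ay'$, where $y'=\mathrm e^{t+i\phi}y\ne0$. Then*
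$$(\omega-\omega')\sin\phi\le\delta(\mathrm e^{-t}-\cos\phi)+\delta'(\mathrm e^{t}-\cos\phi).$$

*Proof* Expand $\langle(\delta+i\omega)y-(\delta'+i\omega')y',\,y-y'\rangle\ge0$ and divide by $|y||y'|$. □

**Lemma 5** *Let $\Psi>0$ and $\omega$ be continuous and locally piecewise $C^1$ on $(0,\infty)$, with $\Psi(0+)=0$ and $\omega$ bounded. Suppose that $s^3\omega'(s)^2\le4\Psi(s)\Psi'(s)$ away from the break points. Then*
$$F(w)=\Big(\frac{\Psi(|w|)}{|w|}+i\omega(|w|)\Big)w,\qquad F(0)=0,$$
*is continuous and monotone on $\mathbb R^2$.*

*Proof* Continuity is clear. At a point $w$ with $|w|=s$, the symmetric part of the Jacobian in the frame $(w/s,iw/s)$ is
$$\begin{pmatrix}\Psi'&s\omega'/2\\ s\omega'/2&\Psi/s\end{pmatrix},$$
which is positive semidefinite. Integrate along segments avoiding the origin, and treat the remaining segments by continuity. □

## 3 Convergence analysis

The main difficulty is to prove that the iterates are bounded.

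**Lemma 6** *Let $\mathcal H=\mathbb R^2$, and assume* (1), (i) *and* (III). *Then the sequence* (2) *is bounded for every choice of $\lambda_n\in[0,1)$.*

*Proof* Translate so that $0\in S$, and suppose that $(x_n)$ is unbounded. Note that $\eta_n\to0$. Fix a large integer $m$, whose size will depend only on $\kappa$, and set
$$M=m^3,\qquad N=m^2,\qquad h=2\pi/M,\qquad\tau=Nh,\qquad r_k=\mathrm e^{kh}.$$
Thus $\tau=2\pi/m$ is small and $h=O(\tau^3)$. The constants in $O(\cdot)$ are absolute. The letter $C$ denotes positive constants independent of $k$ and $n$, and $o(\cdot)$ refers to $k\to\infty$. We always take $k$ sufficiently large.

*Step 1. The cost of crossing an annulus.* Let $q_k$ be the first index with $|x_n|>r_{k+1}$, and let $p_k-1$ be the last earlier index with $|x_n|\le r_k$. Put $I_k=\{p_k,\dots,q_k-1\}$.

Since $|x_{p_k}|>r_k$, we have $p_k\to\infty$ and $p_{k+1}\ge q_k$. In particular, the sets $I_k$ are disjoint. Lemma 2 shows that $|x_{p_k}|\le(1+o(1))r_k$, so that $I_k\ne\emptyset$, and also that
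$$r_k<|x_n|,\ |y_n|,\ |x_{n+1}|\le\mathrm e^{2h}r_k\qquad(n\in I_k).\tag{7}$$

For $n\in I_k$ write $b_n=c_n(\delta_n+i\omega_n)y_n$, so that $\delta_n\ge0$, and define
$$\ell_n=\frac{|d_n|}{|y_n|},\qquad\theta_n=\arg y_n,\qquad\gamma_n=\frac{\delta_n}{|\delta_n+i\omega_n|}.$$
If $b_n=0$, which is equivalent to $\ell_n=0$, put $\gamma_n=1$. Set
$$L_k=\sum_{I_k}\ell_n,\qquad\epsilon_k=\frac1{L_k}\sum_{I_k}\gamma_n\ell_n,\qquad\bar\eta_k=\max_{I_k}\eta_n.$$

By (3)–(5),
$$|x_{n+1}|^2-|x_n|^2\le|y_n|^2\big(2\eta_n\ell_n-\ell_n^2-2(1-\eta_n)\gamma_n\ell_n\big)-\tfrac12\lambda_nr_k^2.$$
The sum of the left side over $I_k$ is at least $(\mathrm e^{2h}-1-o(1))r_k^2\ge2hr_k^2$. Using (7), we obtain
$$2h+\sum_{I_k}\big(\ell_n^2+2\mathrm e^{-h}\gamma_n\ell_n+\tfrac12\lambda_n\big)\le2\mathrm e^{4h}\sum_{I_k}\eta_n\ell_n.\tag{8}$$
Hence $L_k>0$ and
$$1+\sum_{I_k}\big(\ell_n^2+\gamma_n\ell_n+\eta_n\ell_n+\lambda_n\big)\le C\bar\eta_kL_k=o(L_k).\tag{9}$$
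In particular, $\epsilon_k\to0$.

With $\alpha_n=\mathrm e^{4h}\eta_n$ and $\beta=\mathrm e^{-h}\epsilon_k$, inequality (8) also gives
$$2h\le\sum_{I_k}\big(2(\alpha_n-\beta)\ell_n-\ell_n^2\big)\le\sum_{I_k}(\alpha_n-\beta)_+^2.$$
Multiply by $\beta$ and use $\beta(\alpha-\beta)_+^2\le\frac4{27}\alpha^3$, valid for $\alpha,\beta\ge0$. This yields
$$2h\epsilon_k\le\frac4{27}\,\mathrm e^{13h}\sum_{I_k}\eta_n^3.\tag{10}$$

*Step 2. The length is evenly distributed in angle.* Put $\sigma_n=1$ if $\omega_n\ge0$, and $\sigma_n=-1$ otherwise. Let $\mu_k^\pm$ be the measure on the circle that places mass $\ell_n/L_k$ at $\theta_n$ for each $n\in I_k$ with $\sigma_n=\pm1$. We claim that $\mu_k^++\mu_k^-$ converges weakly to the uniform probability measure. It suffices to consider a subsequence along which $\mu_k^\pm\to\mu^\pm$.

Let $\chi$ be a smooth function on the circle. Extend $\chi(\arg x)$ from a neighbourhood of the annulus (7) to a function $\psi$ on the plane whose first and second derivatives are bounded by $C/r_k$ and $C/r_k^2$. Taylor's formula gives
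$$\big|\psi(x_n)-\psi(x_{n+1})-\chi'(\theta_n)\operatorname{Im}(d_n/y_n)\big|\le C(\ell_n^2+\lambda_n).$$
Moreover, by (1) and (3),
$$|\operatorname{Im}(d_n/y_n)-\sigma_n\ell_n|\le(2\eta_n+\gamma_n)\ell_n.$$
Sum over $I_k$, divide by $L_k$ and use (9). We obtain $\int\chi'\,d(\mu^+-\mu^-)=0$ for every $\chi$. Thus $\mu^+-\mu^-$ is a multiple of the uniform measure, and it remains to show that one of $\mu^\pm$ vanishes.

Suppose that neither vanishes, and take $\theta\in\operatorname{supp}\mu^+$ and $\theta'\in\operatorname{supp}\mu^-$. Since $\epsilon_k\to0$, we can choose $n,n'\in I_k$ with
$$\sigma_n=1,\quad\sigma_{n'}=-1,\quad\theta_n\to\theta,\quad\theta_{n'}\to\theta',\quad\gamma_n,\gamma_{n'}\to0.$$
Lemma 4 gives
$$(|\omega_n|+|\omega_{n'}|)\sin(\theta_{n'}-\theta_n)\le4(\delta_n+\delta_{n'})=o(|\omega_n|+|\omega_{n'}|).$$
Hence $\sin(\theta'-\theta)\le0$ for all such $\theta,\theta'$. Neither support can therefore be the whole circle, which forces $\mu^+=\mu^-$. Interchanging $\theta$ and $\theta'$, we see that the common support lies in a pair $\{\theta_0,\theta_0+\pi\}$.

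For $v=\mathrm e^{i\theta_0}$ it follows that
$$\sum_{I_k}|\langle b_n,v\rangle|\le Cr_k\sum_{I_k}\ell_n\big(\gamma_n+|\sin(\theta_n-\theta_0)|\big)=o(r_kL_k).$$
Lemma 3 and (9) now give $\sum_{I_k}|b_n|=o(r_kL_k)$. But this sum is at least $r_kL_k/2$, by (3) and (7). The claim follows.

*Step 3. The angular velocity is bounded by the tolerance.* Divide the circle into the arcs $[jh,(j+1)h)$, $j\in\mathbb Z/M\mathbb Z$. By Step 2, each arc has $(\mu_k^++\mu_k^-)$-mass at least $\mathrm e^{-h}/M$. Among the indices $n\in I_k$ with $\theta_n$ in the $j$th arc, select one with the least $\gamma_n$ and call it $n(k,j)$. Then
$$\frac1M\sum_j\gamma_{n(k,j)}\le\mathrm e^h\epsilon_k.\tag{11}$$
Call an index *tangential* if $\gamma_n\le1/20$. For such an index, $\omega_n\ne0$ and $\delta_n\le|\omega_n|/19$. By (11), all selected indices are tangential.

Let $n,n'\in I_k\cup I_{k+1}$ be tangential. If $\theta_{n'}-\theta_n\in[\pi/6,5\pi/6]$ modulo $2\pi$, then Lemma 4 gives
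$$\omega_n-\omega_{n'}\le8(\delta_n+\delta_{n'})\le\tfrac12(|\omega_n|+|\omega_{n'}|).$$
In that situation $\omega_n>0$ implies $\omega_{n'}\ge\omega_n/3$.

For an arbitrary tangential pair, represent the angle difference in $[\pi,3\pi)$ and divide it into four equal parts. Replace the three intermediate angles by those of the selected indices in the same arcs. Since we may assume $h\le\pi/24$, the preceding observation applies four times. Thus $\omega_n>0$ always implies $\omega_{n'}\ge\omega_n/81$.

Consequently $\omega_n$ has the same sign at all tangential indices, for all large $k$. After reflecting the plane if necessary, we assume that this sign is positive. Define
$$\nu_n=\omega_n+\delta_n,\qquad\Omega_k=\frac1M\sum_j\log\nu_{n(k,j)}.$$
By (i) and (3), every tangential $n\in I_k$ satisfies $\ell_n\ge c\omega_n/2\ge\mathrm e^{\Omega_k}/C$. The other indices contribute at most $20\epsilon_kL_k\le L_k/2$ to $L_k$. Hence $\sum_{I_k}\ell_n^2\ge\mathrm e^{\Omega_k}L_k/C$, and (9) gives
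$$\mathrm e^{\Omega_k}\le C\bar\eta_k.\tag{12}$$

*Step 4. The angular velocity decreases slowly.* Apply Lemma 4 to $n=n(k,j)$ and $n'=n(k+N,j+N)$. Here $|t-\tau|\le2h$ and $|\phi-\tau|\le h$. Since $h=O(\tau^3)$,
$$\frac{\mathrm e^{\pm t}-\cos\phi}{\sin\phi}=\pm1+\tau+O(\tau^2).$$
Therefore $\nu_n-\nu_{n'}\le\tau_1(\delta_n+\delta_{n'})$, where $\tau_1=\tau+O(\tau^2)$ depends only on $m$. As $\delta_n\le\gamma_n\nu_n$, and likewise for $n'$, we get
$$(1-\tau_1\gamma_n)\nu_n\le(1+\tau_1\gamma_{n'})\nu_{n'}.$$
Take logarithms, average over $j$ and use (11). For all $k$ from some $k_0$ on,
$$\Omega_k-\Omega_{k+N}\le\tau(1+O(\tau))(\epsilon_k+\epsilon_{k+N}).$$

Sum over $k_0\le k\le K$ and divide by $N$. Since $\tau=Nh$ and $\epsilon_k\le1$, we obtain, with $C$ independent of $K$,
$$\frac1N\sum_{k=K+1}^{K+N}\Omega_k\ge-C-(1+O(\tau))\sum_{k=k_0}^K2h\epsilon_k\ge-C-\kappa\sum_{l<q_K}\eta_l^3.$$
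The last inequality follows from (10) if $m$ was chosen large enough, because $\kappa>4/27$. By (12), there is an index $n\ge q_K$ with
$$\eta_n\exp\Big(\kappa\sum_{l\le n}\eta_l^3\Big)\ge\frac1C.$$
Since $K$ is arbitrarily large, this contradicts (III). □

We can now identify the limit.

**Theorem 1** *Let $A$ be maximal monotone on $\mathbb R^2$ with $S\ne\emptyset$, and let $x_0,u\in\mathbb R^2$. Assume that*

(i) $c_n\ge c>0$;

(ii) $\lambda_n\to0$ *and* $\sum_n\lambda_n=\infty$;

(iii′) $|e_n|\le\eta_n|y_n-x_n|$, *where $(\eta_n)$ satisfies* (III).

*Then the sequence* (2) *converges to $P_S(u)$. Condition* (III) *holds, in particular, if*
$$\sum_n\eta_n^3<\infty\qquad\text{or}\qquad\limsup_{n\to\infty}n\eta_n^3<\frac94.$$

*Proof* Cube-summability clearly implies (III). If $\eta_n^3\le K/n$ for large $n$, where $0<K<9/4$, then the expression in (III) is at most $Cn^{\kappa K-1/3}$. It tends to zero for $4/27<\kappa<1/(3K)$.

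By Lemmas 6 and 2, the sequences $(x_n)$ and $(y_n)$ are bounded. In each of the following cases we translate the plane, and then let $R$ be a bound for their norms.

*Case 1. $S$ is a singleton.* Assume $S=\{0\}$, and fix $\varepsilon>0$. Since the graph of $A$ is closed, there is $\beta>0$ such that $|a|\ge\beta$ whenever $a\in Ay$ and $\varepsilon\le|y|\le R$. If $n$ is large and $|y_n|\ge\varepsilon$, then $|d_n|\ge c\beta/2$, and (4) gives
$$|y_n|^2\le|x_n|^2-|d_n|(|d_n|-2\eta_nR)\le|x_n|^2-c^2\beta^2/8.$$
By (5), for all large $n$,
$$|x_{n+1}|^2\le\max\{2\varepsilon^2,\ |x_n|^2-c^2\beta^2/9\}.$$
Thus $\limsup|x_n|^2\le2\varepsilon^2$ for every $\varepsilon>0$, and $x_n\to0$.

*Case 2. $S$ contains two points.* We may assume that $0,\pm\rho v\in S$, where $\rho>0$ and $|v|=1$. Monotonicity gives $\langle b_n,y_n\rangle\ge\rho|\langle b_n,v\rangle|$. Hence, by Lemma 2,
$$2\rho|\langle b_n,v\rangle|\le|x_n|^2-|x_{n+1}|^2+2R|e_n|+\lambda_n|u|^2.$$
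Substituting in Lemma 3, we find a constant $C$, independent of $p$ and $q$, with
$$\sum_{n=p}^{q-1}|b_n|\le C\Big(1+\sum_{n=p}^{q-1}(|e_n|+\lambda_n)\Big).\tag{13}$$
For large $n$ we have $|e_n|\le2\eta_n|b_n|$, so for large $p$ the errors on the right can be absorbed into the left side. It follows that
$$\sum_{n=p}^{q-1}|e_n|\le\varepsilon_p\Big(1+\sum_{n=p}^{q-1}\lambda_n\Big),$$
where $\varepsilon_p\to0$ does not depend on $q$.

Let $(\hat x_n)$ be the sequence (2) computed without errors, and put $D_n=|x_n-\hat x_n|$. Nonexpansiveness gives $D_{n+1}\le(1-\lambda_n)D_n+|e_n|$. Split the indices into consecutive blocks $[p,q)$ on each of which $1\le\sum\lambda_n\le2$. On every sufficiently late block,
$$D_q\le\mathrm e^{-1}D_p+3\varepsilon_p,\qquad\max_{p\le n\le q}D_n\le D_p+3\varepsilon_p.$$
Hence $D_n\to0$, and Lemma 1 gives $x_n\to P_S(u)$. □

**Remark** The proof also covers the PPA, that is, $\lambda_n\equiv0$. Case 1 is unchanged. In Case 2, (13) gives $\sum|b_n|<\infty$, so $(x_n)$ converges, and its limit lies in $S$ because $b_n/c_n\to0$. Thus, in the plane and under (i), criterion (III) can also replace the criterion of Han and He.

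## 4 Divergence analysis

Throughout this section we take
$$u=0,\qquad c_n=1,\qquad\lambda_n=\frac1{n+2}.\tag{14}$$
We first show that the constants in Theorem 1 cannot be improved.

**Theorem 2** *There are a Lipschitz continuous maximal monotone operator on $\mathbb R^2$ with $S=\{0\}$, and sequences satisfying* (1), (2) *and* (14), *such that*
$$n\eta_n^3\to\frac94\qquad\text{and}\qquad|x_n|\to\infty.$$
*In particular, Theorem 1 fails if $4/27$ in* (III) *is replaced by a smaller number.*

*Proof* Define $A0=0$ and
$$Ax=\Big(\frac1{2(t-1)^2}+\frac it\Big)x,\qquad t=\max\{5,\log|x|\}.$$
The hypothesis of Lemma 5 is clear for $|x|<\mathrm e^5$. For $|x|>\mathrm e^5$ it reads $t^{-4}\le(t-3)/(t-1)^5$, which holds because
$$t^4(t-3)-(t-1)^5=2t^3(t-5)+5t(2t-1)+1>0.$$
Thus $A$ is maximal monotone. Its Jacobian is bounded, and its only zero is the origin.

Put $t_n=(125+3n/2)^{1/3}$ and $x_0=\mathrm e^5$. Define recursively
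$$R_n=|x_n|\mathrm e^{-t_n},\qquad y_n=\frac{x_n}{\sqrt{R_n^2-t_n^{-2}}+i/t_n},\qquad x_{n+1}=(1-\lambda_n)y_n.$$
By induction, $|y_n|=\mathrm e^{t_n}$. The square root is real, since $R_0=1$ and, for $n\ge1$,
$$R_n=(1-\lambda_{n-1})\mathrm e^{t_{n-1}-t_n}\ge\tfrac12\mathrm e^{-1/50}>1/t_n.$$
Hence $|x_n|\to\infty$, and (2) holds with
$$e_n=y_n+Ay_n-x_n=\xi_ny_n,\qquad\xi_n=1+\frac1{2(t_n-1)^2}-\sqrt{R_n^2-t_n^{-2}}.$$

Now $t_n-t_{n-1}\sim\frac12t_n^{-2}$ and $\lambda_{n-1}=o(t_n^{-2})$, so $R_n=1-(\frac12+o(1))t_n^{-2}$. Therefore $\xi_n\sim\frac32t_n^{-2}$ and $|x_n-y_n|\sim|y_n|/t_n$. Since $x_n\ne y_n$, we may take $\eta_n=|e_n|/|x_n-y_n|$, and then
$$\eta_n^3\sim\frac{27}{8t_n^3}\sim\frac9{4n}.$$
For this sequence, the expression in (III) equals $n^{9\kappa/4-1/3+o(1)}$. It tends to zero for every $\kappa<4/27$. □

In three dimensions the iterates can escape along the axis of rotation, and the exponent falls back to two.

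**Theorem 3** *There is a maximal monotone operator on $\mathbb R^3$ with $S=\{0\}$ that has the following property. For each $\alpha\in(0,1/2)$, there are sequences satisfying* (1), (2) *and* (14), *with $\eta_n=(n+2)^{-\alpha}$, such that $|x_n|\to\infty$.*

*Proof* *Step 1. The operator.* For $j\ge1$ let
$$\beta_j=2^{-(j+2)!},\qquad\rho_j=\beta_1\cdots\beta_j,\qquad N_j=\beta_j^{-2}/16,$$
and put $\rho_0=1$. Note that $\rho_j=\beta_j^{1+o(1)}$ as $j\to\infty$.

Let $\omega$ be the continuous nondecreasing function that equals $\beta_j$ on $[2\rho_j,\rho_{j-1}]$, is affine on each $[\rho_j,2\rho_j]$, and equals $\beta_1$ on $[1,\infty)$. Define $\Psi>0$ by
$$\Psi(s)^2=\frac12\int_0^s\sigma^3\omega'(\sigma)^2\,d\sigma.$$
For $s\le\rho_{j-1}$ we have $\Psi(s)^2\le\frac{15}8\sum_{l\ge j}\rho_l^2\beta_l^2$, and hence
$$\Psi(s)\le2\beta_j^2\rho_{j-1}.\tag{15}$$

Let $F$ be the monotone map given by Lemma 5. Following [13], define
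$$H(w,z)=\big(zF(w/z),\,-\langle F(w/z),w\rangle\big),\qquad w\in\mathbb R^2,\ z>0.$$
This map is positively homogeneous. For $p=(w,z)$ and $p'=(w',z')$, direct expansion gives $\langle Hp,p\rangle=0$ and
$$\langle Hp-Hp',p-p'\rangle=zz'\big\langle F(w/z)-F(w'/z'),\,w/z-w'/z'\big\rangle\ge0.$$
Thus $H$ has a maximal monotone extension $\bar H$ with $0\in\bar H0$.

Put $A=\bar H+P_B$, where $B$ is the closed unit ball. Then $A$ is maximal monotone and $0\in A0$. If $y\ne0$ and $a\in Ay$, then $\langle a,y\rangle\ge\langle P_By,y\rangle>0$. Hence $S=\{0\}$.

*Step 2. A slow exact orbit of $H$.* For $0<s\le1$ let
$$g(s)=\frac{|s+\Psi(s)+is\omega(s)|}{1-s\Psi(s)}.$$
This function is continuous, $g(0+)=0$ and $g(s)>s$. By (15),
$$g(s)\le\big(s+\tfrac52\beta_j^2\rho_{j-1}\big)(1+4\beta_j^2)\le s+7\beta_j^2\rho_{j-1}\qquad(s\le\rho_{j-1}).\tag{16}$$

Start with $s_0=w_0=z_0=1$. Given $s_n$, choose $s=s_{n+1}\in(0,s_n)$ with $g(s)=s_n$, and set
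$$w_{n+1}=\frac{w_n}{1+\Psi(s)/s+i\omega(s)},\qquad z_{n+1}=\frac{z_n}{1-s\Psi(s)}.$$
Then $|w_n|/z_n=s_n$, and the points $p_n=(w_n,z_n)$ satisfy
$$p_n=p_{n+1}+Hp_{n+1}.$$
Since $z_n$ increases and $Hp_{n+1}\perp p_{n+1}$, we have $1\le z_n\le|p_n|\le\sqrt2$. The step lengths $v_n=|Hp_{n+1}|$ therefore satisfy
$$s_{n+1}\omega(s_{n+1})\le v_n\le\sqrt2.$$

By (16), the quantity $\min\{s_n,\rho_{j-1}\}$, which starts at $\rho_{j-1}$, decreases by at most $7\beta_j^2\rho_{j-1}$ in each step. So $s_{n+1}\ge\rho_{j-1}/2\ge2\rho_j$ for $n<N_j$. Consequently,
$$v_n\ge\rho_j/2\qquad(n<N_j).\tag{17}$$

*Step 3. Amplifying the orbit.* Put $\zeta_n=\eta_nv_n/4$. For $T_0>0$ define $T_{n+1}=(1-\lambda_n)(1+\zeta_n)T_n$, so that
$$T_n\ge\frac{T_0}{n+1}\exp\Big(\frac18\sum_{l<n}\eta_lv_l\Big).$$
Let $N_j\le n<N_{j+1}$. By (17),
$$\sum_{l<n}\eta_lv_l\ge\tfrac12N_j(N_j+1)^{-\alpha}\rho_j=\beta_j^{2\alpha-1+o(1)}.$$
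On the other hand, $\log(n+1)$, $\log(1/\eta_n)$ and $\log(1/v_n)$ are each at most a constant times $(j+3)!$. For the last of these we use (17) with $j+1$.

Since $\alpha<1/2$, it follows that $T_n\eta_nv_n\to\infty$, and hence $T_n\to\infty$. Choose $T_0$ so large that $T_n\eta_nv_n\ge2$ for all $n$, and define
$$x_n=T_np_n,\qquad y_n=(1+\zeta_n)T_np_{n+1},\qquad e_n=\zeta_nx_n+P_By_n.$$
Homogeneity gives $x_n+e_n=y_n+Hy_n+P_By_n\in y_n+Ay_n$, and $x_{n+1}=(1-\lambda_n)y_n$. Thus (2) holds.

By orthogonality,
$$|x_n-y_n|=T_n|Hp_{n+1}-\zeta_np_{n+1}|\ge T_nv_n.$$
Therefore
$$|e_n|\le\sqrt2\,\zeta_nT_n+1\le\eta_nT_nv_n\le\eta_n|x_n-y_n|,$$
which is (1). Finally, $|x_n|\ge T_n\to\infty$. □

Together, these results answer the question posed in the introduction.

**Corollary** *Let $\mathcal H\ne\{0\}$ be a real Hilbert space and $0<p<\infty$. The following are equivalent.*

(a) *For every maximal monotone operator on $\mathcal H$ with $S\ne\emptyset$, every sequence* (2) *satisfying* (i), (ii), (1) *and $\sum\eta_n^p<\infty$ converges strongly to $P_S(u)$.*

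(b) *Either $\dim\mathcal H=1$; or $\dim\mathcal H=2$ and $p\le3$; or $\dim\mathcal H\ge3$ and $p\le2$.*

*When* (b) *fails, the iterates can tend to infinity even though $c_n\equiv1$ and the operator has a unique zero.*

*Proof* Suppose that $\dim\mathcal H=1$, and let $n$ be so large that $\eta_n\le1/2$. If $d_n=0$, then $e_n=0$. Otherwise $d_n/b_n\ge2/3$, and $y_n=J_{c_n'}x_n$ with $c_n'=c_nd_n/b_n$. The iteration is thus eventually an exact one with parameters at least $2c/3$, and Lemma 1 applies.

If $\dim\mathcal H=2$, use Theorem 1 for $p\le3$ and Theorem 2 for $p>3$.

If $\dim\mathcal H\ge3$, the case $p\le2$ follows from [8, Theorem 1], recalled in the introduction. For $p>2$, apply Theorem 3 with $1/p<\alpha<1/2$ on a three-dimensional subspace, and take the direct sum of that operator with the identity on the orthogonal complement. □
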